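\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}

\title{A Sharp Computational Threshold for the Likelihood of\\ Mixed Cumulative Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed cumulative distribution networks model an acyclic directed mixed graph by a product of copulas. Their likelihood is a mixed derivative of this product, and existing exact algorithms for it are exponential in the tree-width. We determine when it can be approximated. Every family of copulas with bounded dimension, and with densities bounded above and below, has a critical value for the weight of independent noise in the model. Above this value the likelihood has a fully polynomial randomized approximation scheme on all graphs of bounded degree. Below it, once bivariate factors are also allowed, approximation within an exponential factor is NP-hard. For trivariate Archimedean frailty copulas we find exactly when the critical value is zero. For Frank copulas this is the range $\theta\le\theta_*\approx 12.96$.
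\end{abstract}

\section{Contribution}

Acyclic directed mixed graphs (ADMGs) describe systems with hidden common causes without naming those causes. To fit such a graph to data one needs a likelihood. Silva, Blundell and Teh \cite{sbt} obtained one for every ADMG by combining conditional marginals with a product of copulas, building on cumulative distribution networks \cite{hf} and on \cite{liebscher}. Their \emph{copula mixed cumulative distribution network} (MCDN) has few parameters, and these vary independently.

The difficulty is that the model specifies a distribution function, which must be differentiated once in every variable. Message passing does this in time exponential in the tree-width of the bi-directed graph \cite{hf,hjm}. A sparse graph can have tree-width linear in its size, and in the continuous experiment of \cite{sbt} the districts were thinned to trees. Silva \cite{silva} proposed sampling latent indicators instead. We know of no general bound on the convergence of such samplers, and of no earlier classification of the copulas for which the likelihood is tractable.

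This paper gives such a classification for continuous variables. Each family of copulas has a sharp threshold. On one side a Gibbs sampler mixes in $O(n\log n)$ steps, whatever the tree-width, and yields the likelihood to any relative accuracy. On the other side no efficient algorithm gives even a crude estimate, unless $\mathrm{RP}=\mathrm{NP}$. Both statements come from one concavity property.

The closest earlier work is in approximate counting, since the likelihood is a weighted count of hypergraph matchings. Matchings in graphs are tractable \cite{js}, and a recent preprint treats perfect matchings \cite{openai}. For larger factors there are sufficient conditions, based on winding \cite{mcq}, on zeros of polynomials \cite{clv2} and on correlation decay \cite{syz}. The standard sharp thresholds concern two-spin systems and are derived from a recursion on trees \cite{weitz,sly}. Our main theorem needs no such recursion and applies to arbitrary local weights of any bounded arity. The concavity property itself is the fractional log-concavity of \cite{aasv}, where it is used to design algorithms. Here we show that its failure forces NP-hardness, and that when it holds it controls all local statistics of the model.

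Section \ref{sec:model} reviews the model. Section \ref{sec:threshold} states the threshold theorem, and Section \ref{sec:locate} locates the threshold for particular copulas. Section \ref{sec:conclusion} lists what remains open. Proofs are in the appendices.

\section{Copula Networks and Packing Polynomials}
\label{sec:model}

Take an ADMG on $n$ continuous variables $X_v$, $v\in V$. Choose a conditional distribution function $F_v(x_v\mid x_{pa(v)})$, with density $f_v$, for each vertex. Choose a list of bi-directed cliques $S$, possibly with repetitions, and a copula $C_S$ for each. Let $d_v$ be the number of listed cliques that contain $v$. The \emph{degree} of the model is $\max_v d_v$. For a \emph{noise weight} $z>0$, put
\begin{equation}
C(u)=\prod_S C_S(a_S)\prod_{v\in V}a_v^{\,z},\qquad a_v=u_v^{1/(d_v+z)}.
\end{equation}
This is a copula \cite{liebscher}. The joint density of the MCDN is
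\[
p(x)=\partial^V C(u)\prod_v f_v(x_v\mid x_{pa(v)}),\qquad u_v=F_v(x_v\mid x_{pa(v)})\in(0,1),
\]
where $\partial^T=\prod_{v\in T}\partial_v$. The model of \cite{sbt} has $z=1$.

A family of copulas is \emph{regular} if, for some $k$ and $B$, each member has dimension at most $k$ and a continuous density with values in $[1/B,B]$. Frank copulas of bounded dimension with $0<\theta\le\theta_0$ are an example. The \emph{table} of the factor $C_S$ at the point $a_S$ is
\[
\sigma_S(T)=\frac{\partial^T C_S(a_S)}{C_S(a_S)}\prod_{v\in T}a_v,\qquad T\subseteq S.
\]
Thus $\sigma_S(\emptyset)=1$. Integrating the bounds on the density gives $B^{-2}\le\sigma_S(T)\le B^2$.

A \emph{packing} is a choice of pairwise disjoint sets $T_S\subseteq S$, one for each factor. Vertices in no $T_S$ are \emph{uncovered}. The \emph{packing polynomial} is
\begin{equation}
\label{eq:Z}
Z(w)=\sum_{\text{packings}}\ \prod_S\sigma_S(T_S)\prod_{v\text{ uncovered}}w_v
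=\prod_S\Big(\sum_{T\subseteq S}\sigma_S(T)\,\partial^T\Big)\prod_{v\in V}w_v .
\end{equation}
Here derivatives are taken in $w$. They act on multi-affine polynomials, so $\partial_v^2=0$. By the product rule,
\begin{equation}
\label{eq:lik}
p(x)=Z(z,\dots,z)\;C(u)\prod_v\frac{f_v(x_v\mid x_{pa(v)})}{(d_v+z)\,u_v}.
\end{equation}
Everything in (\ref{eq:lik}) except $Z$ is explicit. The terms of $Z(z,\dots,z)$, once normalized, define the \emph{packing distribution}. If $a_v$ is viewed as a maximum of contributions from the factors and the noise, as in \cite{silva}, this is the posterior law of which source attains each maximum.

We count an evaluation of $F_v$, $f_v$ or $\partial^TC_S$ as one operation. Since all terms in (\ref{eq:Z}) are non-negative, relative precision of order $\epsilon/n$ in the tables suffices for the results below.

\section{The Threshold}
\label{sec:threshold}

\subsection{Tame families}

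A \emph{dimer} of weight $\lambda\ge0$ is a factor on two vertices $u,v$ that acts in (\ref{eq:Z}) as $1+\lambda\partial_u\partial_v$. Dimers are limits of tables of bivariate copulas. A \emph{network over} a family $\C$ is a finite vertex set with a point $a_v\in(0,1)$ at each vertex, and a finite list of factors. Each factor is a dimer or the table of a member of $\C$ at these points.

\medskip\noindent{\bf Definition.} {\it For $\zeta\ge0$, the family $\C$ is \emph{$\zeta$-tame} if, for every network over $\C$, the function
\[
y\mapsto\log Z\big((\zeta+\sqrt{y_v})_{v}\big)
\]
is concave on the positive orthant. The \emph{critical weight} $z_c(\C)$ is the infimum of such $\zeta$.}

\medskip\noindent{\bf Theorem 1.} {\it Let $\C$ be a regular family. Then $z_c(\C)$ is finite, and the following hold.
\begin{itemize}
\item[(a)] Let $z>z_c(\C)$. Fix any regular family $\mathcal B$ of bivariate copulas and any $\Delta$. For every MCDN of degree at most $\Delta$ with factors in $\C\cup\mathcal B$, and every observation $x$, the Gibbs sampler for the packing distribution mixes in $O(n\log n)$ steps. The likelihood $p(x)$ can be computed within a factor $1\pm\epsilon$, with probability at least $3/4$, in $O(n^3\epsilon^{-2}\log(n/\epsilon))$ operations.
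\item[(b)] Let $0<z<z_c(\C)$. There are a finite regular family $\mathcal B$ of bivariate copulas and constants $\Delta$ and $c>0$ such that approximating $p(x)$ within a factor $e^{cn}$ is NP-hard for MCDNs of degree at most $\Delta$ with factors in $\C\cup\mathcal B$. This holds with no directed edges, uniform marginals, and all $x_v$ in a fixed finite set.
\end{itemize}}

The sampler in (a) picks a factor at random and redraws $T_S$ given the others. The implied constants depend only on $\C$, $\mathcal B$, $z$ and $\Delta$.

\subsection{Above the threshold}

Concavity directly bounds only the covariances of the indicators of uncovered vertices. These indicators do not determine the packing. However, tameness concerns all networks, so we may attach dimers that read out parities of the indicators. Parities turn out to control everything else.

To \emph{delete} a vertex means to remove it and to forbid every $T_S$ from containing it. This replaces $Z$ by $\partial_vZ$.

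\medskip\noindent{\bf Proposition 1.} {\it Let $\C$ be $\zeta$-tame and let $z>\zeta$. Take a network over $\C$, add any non-negative bivariate tables with $\sigma(\emptyset)=1$, and delete any vertices. Under the packing distribution, all real functions $g_S$ satisfy
\[
\Var\sum_S g_S(T_S)\le K\sum_S\|g_S\|_\infty^2 .
\]
The constant $K$ depends only on $z$, $\zeta$, and upper bounds on the degree, the sizes of the factors and the table entries.}

\subsection{Below the threshold}

One network that violates concavity can be amplified into a two-state switch. Given a collection of factors with distinguished vertices, called \emph{terminals}, define its \emph{effective table} $\hat\sigma(T)$ as the total weight of the packings whose set of covered terminals is $T$. Uncovered terminals have weight $1$ here, and other uncovered vertices have weight $z$.

\medskip\noindent{\bf Proposition 2.} {\it Suppose that $z>0$ and that $\C$ is not $z$-tame. There are $0<s_-<s_+$ with the following property. For any number of terminals and any $\omega_-,\omega_+>0$, some finite collection of factors from $\C$ and regular bivariate copulas, at suitable points, satisfies
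\begin{equation}
\label{eq:switch}
\frac12\le\frac{\hat\sigma(T)}{c_0\,(\omega_-s_-^{|T|}+\omega_+s_+^{|T|})}\le 2\qquad\text{for all }T,
\end{equation}
with a constant $c_0>0$. All terminals have the point $1/2$.}

\section{Locating the Threshold}
\label{sec:locate}

A single network at which concavity fails is a certificate of hardness. Certificates of tractability come from zeros. Call a polynomial \emph{stable} if it does not vanish when all its arguments have positive real part.

\medskip\noindent{\bf Proposition 3.} {\it Every regular family has finite critical weight. If $\sum_T\sigma(T)\prod_{v\in S\setminus T}w_v$ is stable for every table $\sigma$ of the family, then the critical weight is zero. In particular, it is zero for every regular bivariate family.}\medskip

For bivariate families the degree bound in Theorem 1(a) can be dropped, at the cost of a larger polynomial. Identity (\ref{eq:biv}) below turns $Z$ into a matching sum with bounded weights, to which \cite{js} applies.

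Stability is not necessary, and for the usual trivariate copulas we can give the exact condition. Let $\psi(\tau)=\E e^{-\tau W}$, where $W$ is positive and not constant. The associated \emph{frailty copula} is the Archimedean copula $\psi(\sum_v\psi^{-1}(a_v))$. Put
\[
m_j=|\psi^{(j)}(\tau)|,\qquad r_1=m_0m_2/m_1^2,\qquad r_2=m_1m_3/m_2^2 .
\]

\noindent{\bf Theorem 2.} {\it Let $\C$ be a regular family of bivariate copulas and trivariate frailty copulas. Then $z_c(\C)=0$ if and only if every trivariate member satisfies
\begin{equation}
\label{eq:crit}
(r_1t^2-1)(r_2-t^2)\le 4t(1+t)^2\qquad\text{for all }\tau>0\text{ and }t>0 .
\end{equation}}

The experiments of \cite{sbt} use Frank copulas, for which $\psi(\tau)=-\theta^{-1}\log(1-(1-e^{-\theta})e^{-\tau})$. Let $\theta_*$ be the largest $\ell$ such that (\ref{eq:crit}) holds for all $t$ with $r_1=\ell/(1-e^{-\ell})$ and $r_2=2-e^{-\ell}$. Numerically $\theta_*\approx12.96$, which corresponds to a Kendall's tau of about $0.73$.

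\medskip\noindent{\bf Corollary 1.} {\it The trivariate Frank copulas with $0<\theta\le\theta_*$ form a family of critical weight zero. Each one with $\theta>\theta_*$ has positive critical weight, and this weight tends to infinity with $\theta$.}\medskip

So in the original model, with $z=1$, arbitrary regular bivariate factors can be combined with trivariate Frank factors up to $\theta_*$ on any graph of bounded degree. For sufficiently large $\theta$ the same problem is NP-hard.

\section{Conclusion}
\label{sec:conclusion}

On sparse graphs, large tree-width does not by itself prevent approximation of the MCDN likelihood. What matters is the position of the noise weight relative to $z_c$. Away from that value, either the Gibbs sampler succeeds on the whole class or the problem is NP-hard.

Several questions remain. We do not decide the case $z=z_c$, and we have no procedure that computes $z_c$ for an arbitrary family. Ordinal variables and copulas with unbounded densities are not covered. Finally, the hardness result concerns worst-case observations and uses auxiliary bivariate copulas. Observations drawn from the model, or a prescribed bivariate family, may allow a larger tractable region.

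\subsubsection*{APPENDIX A -- PROOFS}

We begin with the operations that preserve concavity.

\medskip\noindent{\bf Lemma 1.} {\it Let $\C$ be $\zeta$-tame, and take a network as in Proposition 1. Let $U$ be a set of vertices that lie only in dimers. Then $\log Z$ is concave in $y$ when $w_v=\sqrt{y_v}$ on $U$ and $w_v=\zeta+\sqrt{y_v}$ elsewhere.}

\medskip\noindent{\it Proof.} Pointwise limits preserve concavity. For $v\in U$, multiply the weights of all dimers at $v$ by $L$, replace $y_v$ by $L^2y_v$, and divide $Z$ by $L$. The result is the original polynomial at $w_v=\zeta/L+\sqrt{y_v}$. Now let $L\to\infty$. Deletion of $v$ is the limit of $Z/w_v$ as $y_v\to\infty$. Finally, a bivariate table factors as
\begin{equation}
\label{eq:biv}
1+\alpha\partial_u+\beta\partial_v+\lambda\partial_u\partial_v=(1+\alpha\partial_u+\beta\partial_v)(1+\lambda\partial_u\partial_v).
\end{equation}
The first factor on the right is produced by a new vertex of weight $1$, placed in $U$ and joined to $u$ and $v$ by dimers of weights $\alpha$ and $\beta$. $\Box$\medskip

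For a random vector $\pi$ with entries in $\{0,1\}$, the Hessian of $\log\E\prod_i y_i^{\pi_i/2}$ at $y=(1,\dots,1)$ is
\begin{equation}
\label{eq:hess}
\tfrac14\Cov(\pi)-\tfrac12\operatorname{diag}(\E\pi).
\end{equation}

\noindent{\it Proof of Proposition 1.} Put $\eta=z-\zeta$. Draw a packing and mark each uncovered vertex independently with probability $\eta/z$. Let $M$ be the marked set. Then $P(M=A)$ is proportional to $\eta^{|A|}\,\partial^AZ(\zeta,\dots,\zeta)$.

\emph{Step 1: parities.} We claim that, for disjoint non-empty sets $A_i$ of undeleted vertices and real $b_i$,
\begin{equation}
\label{eq:parity}
\Var\sum_i b_i(-1)^{|M\cap A_i|}\le 8\sum_i b_i^2 .
\end{equation}
For a set $A_i=\{v_1,\dots,v_j\}$, attach a chain of $j$ triangles, as in \cite{fisher}. Triangle $l$ has new vertices $e_l,c_l,o_l$, joined by dimers of weight $1$. Join $c_l$ to $v_l$ with weight $\eta$, and $o_l$ to $e_{l+1}$ with weight $1$. Give $o_j$ the vertex weight $\sqrt{y_i}$ and the other new vertices the weight $0$. Give the vertices of $\bigcup_iA_i$ the weight $\zeta$, and the remaining old vertices the weight $z$.

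In a packing of non-zero weight, either one or three vertices of each triangle are not matched inside it. Each such choice has exactly one completion inside the triangle. Working along the chain from $e_1$, every set of used dimers $c_lv_l$ therefore extends in exactly one way. Its parity decides whether $o_j$ is uncovered.

Hence the enlarged network has value $Z(z,\dots,z)\,\E\prod_iy_i^{\pi_i/2}$, where $\pi_i=|M\cap A_i|+|A_i|\bmod 2$. By Lemma 1 and continuity, its logarithm is concave. Then (\ref{eq:hess}) gives $\Cov(\pi)\preceq2I$, which implies (\ref{eq:parity}).

\emph{Step 2: replacing $T_S$ by marks.} Let $\mathcal F_S$ be generated by $M\setminus S$ and the states of all factors other than $S$. Let $R$ be the set of undeleted vertices of $S$ that no other factor covers. Given $\mathcal F_S$, the law of $(T_S,M\cap S)$ depends only on $R$. With $Y(R)=\sum_{T\subseteq R}\sigma_S(T)z^{|R\setminus T|}$, we have for $A\subseteq S$
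\[
P(A\subseteq M\mid\mathcal F_S)=\mathbf 1\{A\subseteq R\}\;\eta^{|A|}\,Y(R\setminus A)/Y(R).
\]
View this as a matrix indexed by sets $A,R$ of undeleted vertices of $S$. It is triangular, its entries are at most $1$, and its diagonal entries $\eta^{|R|}/Y(R)$ are bounded below. So its inverse is bounded. Since $\E[g_S(T_S)\mid\mathcal F_S]$ is a function of $R$, there is a function $\phi_S$ with $\|\phi_S\|_\infty\le K_1\|g_S\|_\infty$ such that
\[
D_S=g_S(T_S)-\phi_S(M\cap S)\quad\text{satisfies}\quad\E[D_S\mid\mathcal F_S]=0 .
\]

\emph{Step 3: summation.} If factors have size at most $k$ and the degree is at most $\Delta$, the factors split into $k\Delta$ classes, each consisting of disjoint sets. It suffices to treat one class. For distinct $S,S'$ in the class, $D_{S'}$ is $\mathcal F_S$-measurable. So the $D_S$ are orthogonal, and $\Var\sum D_S\le(1+K_1)^2\sum\|g_S\|_\infty^2$. Next expand each $\phi_S$ in the characters $(-1)^{|M\cap A|}$. The coefficients are at most $\|\phi_S\|_\infty$ in absolute value. Up to a constant, $\sum\phi_S$ is then a sum of fewer than $2^k$ expressions covered by (\ref{eq:parity}). $\Box$\medskip

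We use the following result of \cite{clv}; see also \cite{bccpsv}. Its third condition is the spectral independence of \cite{alo}, written in terms of variances.

\medskip\noindent{\bf Mixing theorem.} {\it Let a distribution on $N$ variables $\xi_i$, each with boundedly many values, be a product of non-negative unary and pairwise terms on a graph of bounded degree. Suppose that, after fixing any set of variables to feasible values,
\begin{itemize}
\item[(i)] the support is connected under changes of one variable;
\item[(ii)] every feasible value of a variable has probability at least $b$;
\item[(iii)] $\Var\sum_i g_i(\xi_i)\le K\sum_i\Var g_i(\xi_i)$ for all functions $g_i$.
\end{itemize}
For fixed $b>0$ and $K$, the random-scan Gibbs sampler is within total variation distance $\delta$ of the distribution after $O(N\log(N/\delta))$ steps.}

\medskip\noindent{\it Proof of Theorem 1(a).} Choose $\zeta<z$ such that $\C$ is $\zeta$-tame. The variables are the $N\le\Delta n$ sets $T_S$. They have unary weights $\sigma_S(T)z^{-|T|}$, bounded above and below, and pairwise disjointness constraints. Fixing some of them removes those factors and deletes the vertices they cover.

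Condition (i) holds because every packing can be emptied one factor at a time. For (ii), condition on everything except $S$ and the unfixed factors that meet it. Boundedly many configurations remain. One of them has $T_S$ equal to the desired value and these other sets empty, and its probability is bounded below. For (iii), centre each $g_S$. Then $\|g_S\|_\infty^2\le\Var g_S/b$, and Proposition 1 applies.

To estimate $Z$, let $Z_j$ be its value when only the first $j$ factors are present. Then $Z_0=z^n$, and $Z_{j-1}/Z_j\ge b$ is the probability that the $j$th set is empty under the corresponding packing distribution. Estimate each ratio from $O(N/\epsilon^2)$ independent samples. With a suitable constant, the product of the estimates has relative variance at most $\epsilon^2/100$. Take $\delta$ small enough that the sampling errors sum to at most $1/20$. Chebyshev's inequality and (\ref{eq:lik}) finish the proof. $\Box$\medskip

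For hardness we need a fact from convex analysis.

\medskip\noindent{\bf Lemma 2.} {\it Let $\phi$ be continuous and non-decreasing on $[0,\infty)^d$, unbounded along each axis, and $o(|y|)$ at infinity. If $\phi$ is not concave, then $\phi(y)-\gamma\cdot y$ has at least two maximizers for some $\gamma\in(0,\infty)^d$.}

\medskip\noindent{\it Proof.} Suppose that the maximizer $y(\gamma)$ is always unique. Then $\Lambda(\gamma)=\max_y(\phi(y)-\gamma\cdot y)$ is differentiable, with gradient $-y(\gamma)$. For $y_0$ in the open orthant, $\Lambda(\gamma)+\gamma\cdot y_0$ tends to infinity when any $\gamma_i$ tends to $0$ or to $\infty$. At its minimum, $y(\gamma)=y_0$. So $\phi$ has an affine majorant touching it at each $y_0$, and is concave. $\Box$

\medskip\noindent{\it Proof of Proposition 2.} Take a network on a vertex set $V_0$ such that $Q(s)=Z((z+s_v)_v)$ has $\log Q(\sqrt y)$ not concave. The coefficients of $Q$ are non-negative, and $Q(0)>0$. For positive vectors $h,\gamma$ put
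\[
G(s)=\log Q(s)+\sum_{v\in V_0}(h_vs_v-\gamma_vs_v^2),\qquad s\in[0,\infty)^{V_0}.
\]
All maximizers of $G$ lie in the open orthant, because $\partial_vG>0$ when $s_v=0$.

\emph{Step 1: exactly two phases.} For small $h$, the function $\log Q(\sqrt y)+\sum h_v\sqrt{y_v}$ is still not concave. By Lemma 2 we can choose $\gamma$ so that $G$ has two maximizers. Let $o$ be a coordinate in which they differ. Maximizing over the other coordinates leaves a function $g(t)+h_ot-\gamma_ot^2$ of $t=s_o$, where $g$ is continuous, non-decreasing and of at most logarithmic growth.

For $0<h'<h_o$, the function $g(\sqrt y)+h'\sqrt y$ is not concave. Otherwise, adding the strictly concave term $(h_o-h')\sqrt y$ would make the maximizer unique. By Lemma 2, each such $h'$ has a $\gamma'>0$ for which $g(t)+h't-\gamma't^2$ has at least two maximizers.

The maximum value is a convex function of $(h',\gamma')$, and its subdifferential contains $(t,-t^2)$ for each maximizer $t$. Three maximizers give a subdifferential with non-empty interior. Subdifferentials at distinct points have disjoint interiors, so this happens only countably often. After changing $h_o$ and $\gamma_o$, we may thus assume that $s_o$ takes exactly two values $s_-<s_+$ on the maximizers of $G$.

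\emph{Step 2: coupling many copies.} Take $L$ disjoint copies of the network. The \emph{class} of $v\in V_0$ consists of its $L$ copies. Add the terminals, as new vertices, to the class of $o$. Join every two members of the class of $v$ by a dimer of weight $1/(2\gamma_vL)$. Join each member to a private new vertex by a dimer of weight $zh_v/(2\gamma_v)$. All new vertices have the point $1/2$.

Sum out the private vertices. By Wick's formula, the added dimers then act on the class, up to a power of $z$, as
\[
\E\prod_{i\text{ in the class}}(1+\xi_v\partial_i),\qquad \xi_v\sim\mathcal N\Big(\frac{h_v}{2\gamma_v},\frac1{2\gamma_vL}\Big).
\]
This Gaussian representation of dimers is classical; see \cite{acm}. The operator $1+\xi_v\partial_i$ shifts $w_i$ by $\xi_v$. Carrying out the construction with $\gamma_o+\tau$ in place of $\gamma_o$, we obtain
\[
\hat\sigma(T)\propto\int_{\mathbb R^{V_0}}s_o^{|T|}J_\tau(s)\,ds,\qquad
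J_\tau(s)=Q(s)^L\exp\Big\{L\sum_v(h_vs_v-\gamma_vs_v^2)-L\tau s_o^2\Big\}.
\]

\emph{Step 3: balancing the phases.} Extend $G$ to $\mathbb R^{V_0}$ by writing $Q((|s_v|)_v)$ for $Q(s)$. Since $h>0$, the extension has the same maximizers. It tends to $-\infty$ quadratically, and $|J_\tau|\le e^{L(G-\tau s_o^2)}$, with $J_\tau$ equal to this bound on the orthant.

Choose bounded neighbourhoods $U_\pm$, inside the orthant, of the maximizers with $s_o=s_\pm$, such that $\sup_{U_-}s_o<\inf_{U_+}s_o$. Let $I_\pm(\tau)=\int_{U_\pm}J_\tau$. Both $L^{-1}\log I_\pm(0)$ tend to $\max G$. So $I_+(\tau)/I_-(\tau)$ tends to $0$ for fixed $\tau>0$ and to $\infty$ for fixed $\tau<0$. By continuity, there are $\tau_L\to0$ at which this ratio equals $\omega_+/\omega_-$.

Since $\tau_L\to0$, the integral of $|s_o|^j|J_{\tau_L}|$ outside any fixed neighbourhood of the maximizers is exponentially smaller than $I_\pm(\tau_L)$, for each fixed $j$. Therefore
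\[
\frac{\hat\sigma(T)}{\hat\sigma(\emptyset)}\longrightarrow\frac{\omega_-s_-^{|T|}+\omega_+s_+^{|T|}}{\omega_-+\omega_+}.
\]
Fix $L$ so that (\ref{eq:switch}) holds with strict inequalities.

\emph{Step 4: replacing dimers by copulas.} Consider a dimer of weight $\lambda$ between vertices with points $a$ and $b$. Let $I,J$ be intervals of small length $\delta$ centred at $a,b$. Let $I',J'$ have the same length and centres $(1+a)/2$, $(1+b)/2$. Define a density equal to
\[
\begin{array}{ll}
\lambda&\text{on }I\times J\text{ and }I'\times J',\\
1/\delta-\lambda&\text{on }I\times J'\text{ and }I'\times J,\\
1/(1-2\delta)&\text{on }(I\cup I')^c\times(J\cup J')^c,
\end{array}
\]
and to zero elsewhere. Its marginals are uniform. Convolve it, modulo $1$, with a smooth kernel of radius $\delta/4$, and mix in the uniform density with weight $\delta$. This gives a copula with a positive continuous density. At $(a,b)$, as $\delta\to0$, its value tends to $ab$, its first derivatives to $0$, and its density to $\lambda$. So its table tends to the dimer. The effective table is continuous in the finitely many tables involved, so (\ref{eq:switch}) survives the replacement. $\Box$

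\medskip\noindent{\it Proof of Theorem 1(b).} We follow the use of phases to encode cuts in \cite{sly}. Max-Cut on cubic graphs is APX-hard \cite{ak}: for some $\epsilon_0>0$, it is NP-hard to estimate the maximum cut of a cubic graph $H$ on $r$ nodes within $\epsilon_0r$.

As $z<z_c(\C)$, Proposition 2 applies. Put
\[
q=\frac{z+s_-+s_+}{\sqrt{(z+2s_-)(z+2s_+)}}>1,
\]
and fix an integer $m$ with $\epsilon_0m\log q>4$. Take a switch with $3m$ terminals and $\omega_\pm=(z+2s_\pm)^{-3m/2}$. Place a copy at each node of $H$. For each edge, identify $m$ terminals of one end with $m$ terminals of the other, using every terminal once. The result is an MCDN of bounded degree with $n=\Theta(r)$ variables. Give it uniform marginals and the observation $x_v=a_v^{d_v+z}$.

By (\ref{eq:switch}), $Z(z,\dots,z)$ is within a factor $2^r$ of
\[
c_0^r\sum_{\xi\in\{-,+\}^r}\prod_i\omega_{\xi_i}\prod_{ij\in H}(z+s_{\xi_i}+s_{\xi_j})^m=c_0^r\sum_\xi q^{\,m\,\mathrm{cut}(\xi)}.
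\]
All copies are identical, so the explicit factor in (\ref{eq:lik}) is the $r$th power of a constant. Hence, for a constant $c_1$,
\[
\big|\log p(x)-c_1r-m\log q\cdot\mathrm{maxcut}(H)\big|\le r\log4 .
\]
An estimate of $\log p(x)$ within $r$ thus gives the maximum cut within $\epsilon_0r$. Fixed rational approximations of the constants suffice. $\Box$\medskip

It remains to prove Proposition 3, which includes the finiteness claim of Theorem 1. Call a positive function $\rho$ on the positive orthant \emph{non-expansive} if
\[
|\log\rho(s)-\log\rho(s')|\le\max_u|\log s_u-\log s'_u|.
\]
For smooth $\rho$ this means $\sum_u|s_u\partial_u\log\rho|\le1$. Constants and coordinates are non-expansive. The property is preserved by sums, positive multiples, reciprocals and composition.

\medskip\noindent{\bf Lemma 3.} {\it Let $Q$ be multi-affine, with non-negative coefficients and leading term $\prod_vs_v$. Write $Q/\partial_vQ=s_v+\rho_v$. If each $\rho_v$ is zero or non-expansive, then $\log Q(\sqrt y)$ is concave. This hypothesis holds when $Q$ is stable.}

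\medskip\noindent{\it Proof.} Fix $s>0$, and let $\pi$ be the exponent vector of a term of $Q(s)$ drawn in proportion to its value. If $\rho_v=0$ then $\pi_v$ is constant. Otherwise, for $u\ne v$,
\[
s_u\partial_u\log\rho_v=\E[\pi_u\mid\pi_v=0]-\E[\pi_u\mid\pi_v=1]=-\Cov(\pi_u,\pi_v)/\Var\pi_v .
\]
So $\Cov(\pi)$ is diagonally dominant, and $\Cov(\pi)\preceq2\operatorname{diag}(\Var\pi_v)\preceq2\operatorname{diag}(\E\pi)$. By (\ref{eq:hess}), the Hessian is negative semidefinite at every point.

The last claim follows an argument of \cite{aasv}. If $Q$ is stable, so is $\partial_vQ$, and $\operatorname{Re}\rho_v\ge0$ on the product of right half-planes. Suppose $\rho_v\neq0$. For any signs $e_u$, the map $t\mapsto\log\rho_v((s_ue^{e_ut})_u)$ sends the strip $|\operatorname{Im}t|<\pi/2$ into itself and is real at $0$. By the Schwarz--Pick lemma, its derivative at $0$ has modulus at most $1$. $\Box$

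\medskip\noindent{\it Proof of Proposition 3.} Suppose that $Q(s)$ and $P(s')=\sum_T\sigma(T)\prod_{v\in S\setminus T}s'_v$ are stable, with $Q$ as in Lemma 3. In the product $QP$, for each $v\in S$ in turn, set $s_v=s'_v=t$, differentiate in $t$, and put $t=s_v/2$. The result is $\sum_T\sigma(T)\partial^TQ$. A non-zero derivative of a stable polynomial is stable, by the Gauss--Lucas and Hurwitz theorems, so the result is stable.

Every non-negative bivariate table has a stable polynomial. Indeed, $s_1s_2+\beta s_1+\alpha s_2+\lambda=0$ forces $s_2=-(\beta s_1+\lambda)/(s_1+\alpha)$, whose real part is non-positive when $\operatorname{Re}s_1>0$. For dimers alone this recovers the theorem of Heilmann and Lieb \cite{hl}. Starting from $\prod_vs_v$ and using Lemma 3, we obtain both claims about critical weight zero.

For finiteness, write each factor from $\C$ as $\exp\sum_{T\ne\emptyset}\kappa_S(T)\partial^T$, using $\partial_v^2=0$. Then $\kappa_S(\{v\})=\sigma_S(\{v\})\ge B^{-2}$, and $\sum_T|\kappa_S(T)|\le K$ for some $K=K(B,k)$. Take a network without dimers, and let $Z_U$ be its polynomial with all vertices outside $U$ deleted. For $v\in U$,
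\[
Z_U=\Big(w_v+\sum_{S\ni v}\kappa_S(\{v\})\Big)Z_{U\setminus v}+\sum_{S\ni v}\ \sum_{\substack{v\in T\subseteq S\cap U\\|T|\ge2}}\kappa_S(T)Z_{U\setminus T}.
\]
Put $\zeta=\max(1,B^2K)$, and suppose that all $\operatorname{Re}w_v>\zeta$. Induction on $|U|$ gives
\[
|Z_U|\ge(\zeta+d_vB^{-2}-d_vK/\zeta)\,|Z_{U\setminus v}|\ge\zeta\,|Z_{U\setminus v}|>0 .
\]
So $Z(\zeta+s)$ is stable in $s$. Adding dimers preserves this, and Lemma 3 shows that $\C$ is $\zeta$-tame. $\Box$

\subsubsection*{APPENDIX B -- TRIVARIATE CASE: THE EXACT CONDITION}

\noindent{\it Proof of Theorem 2.} \emph{Step 1: a normal form.} Let $\tau=\sum_v\psi^{-1}(a_v)$. The table of a frailty copula is $m_{|T|}/m_0$ times a product of positive numbers, one for each $v\in T$. The $m_j$ are moments of a non-degenerate measure on $(0,\infty)$. By Gaussian quadrature, $m_0,\dots,m_3$ are also the moments of a measure on two distinct positive points. After rescaling, the factor therefore acts as a positive multiple of
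\begin{equation}
\label{eq:two}
\mu^3\prod_{v\in S}(1+\mu^{-1}b_v\partial_v)+\prod_{v\in S}(1+\nu b_v\partial_v),\qquad \mu,\nu,b_v>0,\quad\mu\nu>1 .
\end{equation}
The rescaled moments $\bar m_j=\mu^{3-j}+\nu^j$ give the same $r_1,r_2$. For $t_1,t_2>0$ put $g_i=(t_i+\nu)/(\mu t_i+1)$, which ranges over $(1/\mu,\nu)$, and define
\[
\Phi(t_1,t_2)=\frac{1+\nu g_1g_2}{\mu+g_1g_2}
=\frac{\bar m_1t_1t_2+\bar m_2(t_1+t_2)+\bar m_3}{\bar m_0t_1t_2+\bar m_1(t_1+t_2)+\bar m_2}.
\]
This function decreases in each argument, and
\[
\sum_i|t_i\partial_i\log\Phi|=\frac{g_2(\nu-g_1)(\mu g_1-1)+g_1(\nu-g_2)(\mu g_2-1)}{(\mu+g_1g_2)(1+\nu g_1g_2)} .
\]
The right side is at most $1$ exactly when
\[
\mu\nu+1\le\mu\Big(g_1+g_2+\frac1{g_1g_2}\Big)+\nu\Big(g_1g_2+\frac1{g_1}+\frac1{g_2}\Big).
\]
Both brackets are at least $3$, with equality at $g_1=g_2=1$. So $\Phi$ is non-expansive if
\begin{equation}
\label{eq:munu}
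\mu\nu+1\le3(\mu+\nu).
\end{equation}
If (\ref{eq:munu}) fails, then $(\mu-3)(\nu-3)>8$, and $\mu\nu>1$ forces $\mu,\nu>3$. The value $g_1=g_2=1$ is then attained, and the derivative bound fails on the diagonal. Thus (\ref{eq:munu}) holds exactly when $t\,\Phi(t,t)$ is non-decreasing.

Rescale the moments once more, to $(r_1,1,1,r_2)$. The derivative of $t(t^2+2t+r_2)/(r_1t^2+2t+1)$ has numerator $4t(1+t)^2-(r_1t^2-1)(r_2-t^2)$. So (\ref{eq:munu}) is equivalent to (\ref{eq:crit}) at the given $\tau$.

\emph{Step 2: sufficiency.} By (\ref{eq:biv}) we may assume that all bivariate factors are dimers. Write $Z/\partial_vZ=w_v+\rho_v$. We show that each $\rho_v$ is zero or non-expansive, by induction on the number of factors, allowing deleted vertices. Lemma 3 then shows that $\C$ is $0$-tame.

The function $\rho_v$ is a sum with one term for each factor $S$ that can cover $v$. Fix such a factor, and let $Y$ be the polynomial with $v$ deleted and $S$ removed. A dimer to $u$ contributes $\lambda\,\partial_uY/Y$, which is zero or non-expansive by induction.

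For $S=\{v,v_1,v_2\}$, let $Y_+$ be $Y$ with each $w_{v_i}$ increased by $\nu b_{v_i}$. Define $Y_-$ likewise with $b_{v_i}/\mu$. By (\ref{eq:two}) the contribution is $b_v(\mu^2Y_-+\nu Y_+)/(\mu^3Y_-+Y_+)$. Changing one argument at a time, as in \cite{weitz}, gives
\[
\frac{Y_+}{Y_-}=\prod_{i=1,2}\frac{t_i+\nu}{t_i+1/\mu}=\mu^2g_1g_2,\qquad t_i=\frac{Y}{b_{v_i}\,\partial_{v_i}Y}.
\]
Here $t_1$ is evaluated with $w_{v_2}$ increased by $\nu b_{v_2}$, and $t_2$ with $w_{v_1}$ increased by $b_{v_1}/\mu$. If $v_i$ is deleted, take the limit $t_i=\infty$. The finite $t_i$ are non-expansive by induction. The contribution equals $b_v\Phi(t_1,t_2)$, so it is non-expansive too.

\emph{Step 3: necessity.} Suppose that (\ref{eq:munu}) fails at some $\tau$. Attain this $\tau$ with three equal points, so that all $b_v$ equal some $b$. Take a cubic graph $H$ on $r$ nodes. Give each node a copy of the factor on three private vertices, one for each incident edge. For each edge, join its two vertices by a dimer of weight $b^2\lambda$. Put $z=b\epsilon$, $s_-=1/\mu+\epsilon$ and $s_+=\nu+\epsilon$.

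Choosing one of the two terms of (\ref{eq:two}) at each node extends the packing distribution by spins $\xi_i=\pm1$. Their law is proportional to
\[
\prod_{i:\,\xi_i=-1}\mu^3\ \prod_{ij\in H}(\lambda+s_{\xi_i}s_{\xi_j}).
\]
Choose $\lambda$ so that $\mu^2(\lambda+s_-^2)=\lambda+s_+^2$. The spins then form a ferromagnetic Ising model with zero field and some inverse temperature $\beta$. At $\epsilon=0$,
\[
\lambda=\frac{\nu^2-1}{\mu^2-1}>0,\qquad
e^{-2\beta}=\frac{\lambda+s_-s_+}{\sqrt{(\lambda+s_-^2)(\lambda+s_+^2)}}=\frac{\mu+\nu}{\mu\nu+1}<\frac13 .
\]
Fix $\epsilon>0$ so small that $\lambda>0$ and $\tanh\beta>1/2$ still hold.

Griffiths' inequalities \cite{griffiths} say that pair correlations in a zero-field ferromagnet are non-negative and non-decreasing in the couplings. Hence $\E\xi_i\xi_j\ge(\tanh\beta)^{d(i,j)}$. For $d$ below half the girth there are $3\cdot2^{d-1}$ nodes at distance $d$ from each node. So $r^{-1}\Var\sum_i\xi_i\to\infty$ along cubic graphs of growing girth.

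Let $D$ be the number of dimers used. Then
\[
\E[D\mid\xi]=\sum_{ij\in H}\frac{\lambda}{\lambda+s_{\xi_i}s_{\xi_j}}=\sum_{ij\in H}\big(c_0+c_1(\xi_i+\xi_j)+c_2\xi_i\xi_j\big),
\]
where $c_1\ne0$ because $s_-\ne s_+$. The odd and even parts are uncorrelated by spin symmetry. Thus $\Var D\ge9c_1^2\Var\sum_i\xi_i$, and $\Var D/r$ is unbounded. By Proposition 1, $\C$ is not $\zeta$-tame for any $\zeta<z$. Hence $z_c(\C)\ge z>0$. $\Box$

\medskip\noindent{\it Proof of Corollary 1.} Put $\ell=\theta\psi(\tau)$, which ranges over $(0,\theta)$, and $q=1-e^{-\ell}$. Then
\[
\theta\,(m_0,m_1,m_2,m_3)=\Big(\ell,\ \frac q{1-q},\ \frac q{(1-q)^2},\ \frac{q(1+q)}{(1-q)^3}\Big).
\]
So $r_1=\ell/q$ and $r_2=1+q$, and both increase from $1$ with $\ell$. The left side of (\ref{eq:crit}) is positive only when both its factors are. A violation therefore persists as $\ell$ grows. There is none for small $\ell$, and there is one at $t=1$ for large $\ell$. Theorem 2 gives the claims about $\theta_*$.

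Finally, take one factor at the point $(\frac12,\frac12,\frac12)$ and let $\theta\to\infty$. Then $1-q\sim3e^{-\theta/2}$ and $|(\psi^{-1})'(\frac12)|\sim\theta e^{-\theta/2}$. So for $T\neq\emptyset$, $\sigma(T)$ is asymptotic to a positive multiple of $\theta^{|T|-1}$. With all three arguments equal to $\zeta+\theta^{2/3}\sqrt y$, we get $\theta^{-2}Z\to y^{3/2}+c$ for some $c>0$, uniformly for bounded $\zeta$. The logarithm of this limit is not concave. Hence, for large $\theta$, the copula is not $\zeta$-tame for any $\zeta$ in a given bounded range. $\Box$

\end{document}
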